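# The Exchange Rate between Proximal and Fenchel-Type Operators in Primal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-Dinh's primal-dual alternating minimization algorithms access one objective term through both a proximal subproblem and a Fenchel-type (sharp) operator. We study the best accuracy attainable with $N$ proximal and $T$ sharp calls. The sets are compact, the dimension is unrestricted, the queried term may be extended-valued, and all other data are known. The error is the objective residual plus $\rho$ times the Euclidean feasibility gap. If the queried block has radius $M$ in the constraint space, the minimax error of deterministic methods is exactly $\rho M/(2N+\sqrt T)$. For randomized methods and $N\ge1$, the minimax expected error is $\rho M/\sqrt{T+\Theta((NT)^{2/3}+N^2)}$. One proximal call is therefore worth $4\sqrt T+4$ further sharp calls to a deterministic method, but $\Theta(T^{2/3})$ of them when it is made at a random time. If the known term is strongly convex, we determine the minimax error up to an absolute constant.

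**Keywords** Alternating minimization algorithm · Fenchel-type operator · primal solution recovery · lower complexity bound · randomized algorithm

## 1 Introduction

This paper concerns the oracle-complexity of recovering a primal solution of

$$
f^\star:=\min_{x=(u,v)}\big\{f(x):=g(u)+h(v)\ :\ Au+Bv=c,\ u\in\mathcal U,\ v\in\mathcal V\big\},\tag{1}
$$

where $g,h$ are proper, closed and convex, and $\mathcal U,\mathcal V$ are compact and convex.

Tseng's alternating minimization algorithm (AMA) [14] and its accelerated variant [5] solve one proximal subproblem in $v$ per iteration. Tran-Dinh [13] combines them with smoothing and states primal rates of order $1/k$, or $1/k^2$ if $g$ is strongly convex. The distinctive step of [13] is a second access to $h$. Each iteration also evaluates the sharp-operator [17]

$$
v^\sharp(s):=\arg\max_{v\in\mathcal V}\{\langle s,v\rangle-h(v)\},
$$

and the primal sequence averages its outputs. This operator can be much cheaper than the proximal subproblem, for instance when $h$ and $\mathcal V$ decompose.

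The analysis in [13] draws no benefit from this call. Its proofs use the element of $v^\sharp$ that the proximal subproblem has already returned, and other elements can fail (Remark 1). We ask how far the bounds could be improved by the best possible use of both operators.

Each operator has been studied separately. With linear minimization, order $1/\sqrt T$ is optimal for nonsmooth problems among methods that average the oracle outputs [1, 7, 12, 18]. Thekumparampil et al. [12] need either $\mathcal O(1/\epsilon)$ projections or $\mathcal O(1/\epsilon^2)$ linear minimizations. Lower bounds of order $1/N$ are known for matrix-vector products [10, 11] and for proximal oracles [16]. Exact minimax errors are known for subgradient [4], gradient [3] and proximal-gradient [6] methods. To our knowledge, these works do not treat separate budgets for two operators of the same function.

**Our contributions.** Suppose that $\|Bv\|\le M$ on $\mathcal V$, that only $h$ is unknown, and that the dimension is unrestricted. We measure the error by $f(x)-f^\star+\rho\|Au+Bv-c\|$.

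a) The deterministic minimax error is exactly $\rho M/(2N+\sqrt T)$. We also find its exact value when a bound $\|Bv^\star\|\le D$ is given. Both results come with a weighted averaging algorithm that attains them.

b) Randomization gains nothing if $N=0$, and at most one call if $T=0$. With both operators, it strictly beats every deterministic method once $T/N^2$ exceeds an absolute constant. For $1\le N\le\sqrt T$, the proximal calls are worth $\Theta((NT)^{2/3})$ sharp calls instead of $\Theta(N\sqrt T)$.

c) If $g$ is strongly convex, the order $1/N^2$ cannot be improved with $\mathcal O(N^3)$ sharp calls per iteration, even by randomized methods.

Three points delimit these results. First, the lower bounds make no linear span or convex hull assumption on the method, but they use extended-valued $h$, as [13] permits. Second, our algorithms solve $u$-subproblems containing $\|Au\|^2$, which can cost more than the smoothed $u$-step of [13]. Only calls to $h$ are counted. Third, the polynomial separation in b) concerns the exchange rate. The two minimax errors themselves differ by a bounded factor.

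**Paper organization.** Section 2 sets up the oracle model and the averaging scheme. Sections 3 and 4 treat deterministic and randomized methods. Section 5 covers strongly convex objectives, and Section 6 concludes. One technical proof is given in the appendix.

## 2 Primal-dual framework and oracle model

### 2.1 The two operators

All norms are Euclidean. Fix $\rho>0$ and $0<D\le M$.

**Assumption A.1.** The sets $\mathcal U,\mathcal V$ are compact and convex, $g,h$ are proper, closed and convex, and $f^\star$ is finite. Moreover, $\|Bv\|\le M$ for all $v\in\mathcal V$, and $\|Bv^\star\|\le D$ for some solution $x^\star=(u^\star,v^\star)$.

The last condition is vacuous when $D=M$. A *method* knows $A,B,c,g,\mathcal U,\mathcal V$ and the constants. It learns about $h$ by submitting pairs $(q,\eta)$ and receiving a point

$$
v\in\arg\min_{v\in\mathcal V}\Big\{h(v)-\langle q,Bv\rangle+\frac\eta2\|Bv\|^2\Big\}\tag{2}
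$$

together with $h(v)$. A call with $\eta>0$ is *proximal*; it is the $v$-step of AMA. A call with $\eta=0$ is *sharp*; it returns an element of $v^\sharp(B^Tq)$. An instance includes a fixed rule for selecting the minimizer in (2).

The method makes at most $N$ proximal and $T$ sharp calls, in any adaptive order, and outputs a point of $\mathcal U\times\mathcal V$. A randomized method is assumed measurable and must respect both budgets on every run.

**Approximate solutions.** Put $r(x):=Au+Bv-c$ and

$$
\mathcal E(x):=f(x)-f^\star+\rho\|r(x)\|.
$$

If (1) has a Lagrange multiplier with $\|\lambda^\star\|\le\rho/2$, then $f(x)-f^\star\ge-\frac\rho2\|r(x)\|$. Hence

$$
|f(x)-f^\star|\le\mathcal E(x)\qquad\text{and}\qquad\frac\rho2\|r(x)\|\le\mathcal E(x),\tag{3}
$$

so $\mathcal E$ controls both criteria of [13].

Let $\mathcal R_{\rm det}(N,T)$ be the infimum, over deterministic methods, of the supremum of the output error over all instances satisfying Assumption A.1, in all dimensions. Define $\mathcal R_{\rm ran}(N,T)$ in the same way with randomized methods and expected error.

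*Remark 1.* Take $g(u)=u^2/2$, $h=0$, $\mathcal U=\mathcal V=[-1,1]$, $A=B=1$ and $c=0$. Run either algorithm of [13] from $\lambda^0=0$ with prox-function $u^2/2$. All AMA iterates vanish, and $v^\sharp(0)=[-1,1]$. If the sharp-operator returns $1$, the averaged point has feasibility gap $1$ at every iteration. Thus the guarantees of [13] do not hold for an arbitrary selection. Our upper bounds hold for every selection rule.

### 2.2 The primal weighted averaging sequence

Write $a(u):=c-Au$ and $y^\star:=Bv^\star=a(u^\star)$, so that $r(x)=Bv-a(u)$. Define

$$
G_\lambda(u):=g(u)+\langle\lambda,a(u)\rangle,\qquad H_\lambda(v):=h(v)-\langle\lambda,Bv\rangle,
$$

$$
\mathcal L_w(x,\lambda):=G_\lambda(u)+H_\lambda(v)+\frac w2\|r(x)\|^2,\qquad \ell(\zeta):=\|y^\star\|^2-\|y^\star-\zeta\|^2 .
$$

Then $G_\lambda(u^\star)+H_\lambda(v^\star)=f^\star$. The function $\ell$ is concave, with $\ell(0)=0$ and $\ell\le D^2$. All minimizations in $u$ and $v$ below are over $\mathcal U$ and $\mathcal V$.

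Our algorithms maintain a multiplier $\lambda$. To *accept a point $x$ with weight $w>0$* means to include it in the weighted average and to replace $\lambda$ by $\lambda-wr(x)$.

**Lemma 1.** *Starting from $\lambda^0$, accept $x^1,\dots,x^k$ with weights $w_1,\dots,w_k$, producing $\lambda^1,\dots,\lambda^k$. Let $S:=\sum_iw_i$ and $\bar x:=S^{-1}\sum_iw_ix^i$. Then*

$$
S\,\mathcal L_S(\bar x,\lambda^0)\le\sum_iw_i\mathcal L_{w_i}(x^i,\lambda^{i-1}).\tag{4}
$$

*If $\lambda^0=0$, then*

$$
S\,\mathcal E(\bar x)\le\frac{\rho^2}2+\sum_iw_i\big[\mathcal L_{w_i}(x^i,\lambda^{i-1})-f^\star\big].\tag{5}
$$

*Proof.* We have $w\mathcal L_w(x,\lambda)=wf(x)+\frac12\|\lambda-wr(x)\|^2-\frac12\|\lambda\|^2$. Summing, and using $\lambda^k=\lambda^0-Sr(\bar x)$ and Jensen's inequality, gives (4). Then (5) follows from $S\rho\|r\|\le\frac12\rho^2+\frac12S^2\|r\|^2$. ∎

We also use the standard three-point inequality. Let $\eta,\mu\ge0$, let $\varphi-\frac\mu2\|a(\cdot)\|^2$ be convex, and let $\hat u$ minimize $\varphi+\frac\eta2\|a(\cdot)-\zeta\|^2$. Then, for all $u\in\mathcal U$,

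$$
\varphi(\hat u)-\varphi(u)\le\frac\eta2\|a(u)-\zeta\|^2-\frac\eta2\|a(\hat u)-\zeta\|^2-\frac{\eta+\mu}2\|a(u)-a(\hat u)\|^2.\tag{6}
$$

The same inequality holds in $v$, with $Bv$ in place of $a(u)$.

### 2.3 The hard problems

Let $W$ and $Z$ be orthogonal copies of $\mathbb R^p$. Let $\mathcal U\subset Z$ and $\mathcal V\subset W\oplus Z$ be the centered balls of radii $D$ and $M$. For a compact convex set $\mathcal Q\subset\mathcal V$ that meets $\mathcal U$, consider

$$
Au=-u,\qquad B=I,\qquad c=0,\qquad h=\text{the indicator function of }\mathcal Q.\tag{7}
$$

Unless stated otherwise, $g=0$. Then Assumption A.1 and the assumptions of [13] hold, with $f^\star=0$ and $\lambda^\star=0$.

A sharp call maximizes $\langle q,\cdot\rangle$ over $\mathcal Q$, and a proximal call projects $q/\eta$ onto $\mathcal Q$. By rescaling $q$, we may take $\eta=1$. The error is $+\infty$ if $v\notin\mathcal Q$ and $\rho\|v-u\|$ otherwise. Since $u\in Z$, the gap $\|v-u\|$ is at least the norm of the $W$-component of $v$.

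## 3 The deterministic algorithm and its exact optimality

We need one step for each operator. Let $\mu\ge0$ be such that $g-\frac\mu2\|a(\cdot)\|^2$ is convex; we take $\mu=0$ until Section 5. Given $\lambda$, a center $\zeta$, and $\eta>0$ with $\eta\ge\mu$, the *symmetric step* is

$$
\begin{cases}
u'\in\arg\min\ G_\lambda(u)+\frac{\eta-\mu}2\|a(u)-\zeta\|^2,\\[2pt]
v\in\arg\min\ H_\lambda(v)+\frac\eta2\|Bv-a(u')\|^2,\\[2pt]
u''\in\arg\min\ G_\lambda(u)+\frac\eta2\|a(u)-2Bv+a(u')\|^2,\\[2pt]
x:=\big(\tfrac12(u'+u''),\,v\big),\qquad\zeta_+:=a(u'').
\end{cases}\tag{8}
$$

It places a Peaceman–Rachford reflection [8] between two $u$-steps and uses one proximal call.

Given $\lambda^0:=\lambda$, $\zeta$, $s>0$ and $\beta\ge0$, a *Fenchel block of length $m$* computes, for $i=1,\dots,m$,

$$
\begin{cases}
u^i\in\arg\min\ G_{\lambda^{i-1}}(u)+\frac{s+\beta}2\|a(u)-\zeta\|^2,\\[2pt]
v^i\in v^\sharp\big(B^T(\lambda^{i-1}+s\,a(u^i))\big),\\[2pt]
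\lambda^i:=\lambda^{i-1}-s\,r(u^i,v^i).
\end{cases}\tag{9}
$$

It returns the mean $\hat x=(\hat u,\hat v)$ of these $m$ points; the multipliers $\lambda^i$ are internal to the block. Related single-loop schemes appear in [1, 18].

**Lemma 2.** *The step (8) satisfies*

$$
\mathcal L_{2\eta}(x,\lambda)-f^\star\le\frac{\eta-\mu}4\|\zeta-y^\star\|^2-\frac{\eta+\mu}4\|\zeta_+-y^\star\|^2.\tag{10}
$$

*With $\hat a:=a(\hat u)$, the block (9) satisfies*

$$
\mathcal L_{ms}(\hat x,\lambda)-f^\star\le\frac s2\big[M^2-\ell(\zeta)\big]+\frac\beta2\big[\ell(\hat a)-\ell(\zeta)-\|\hat a-\zeta\|^2\big].\tag{11}
$$

*Proof.* Put $a':=a(u')$ and $q:=2Bv-a'$. Apply (6) to the three subproblems of (8), using the parallelogram law in the second:

$$
\begin{aligned}
G_\lambda(u')-G_\lambda(u^\star)&\le\tfrac{\eta-\mu}2\|\zeta-y^\star\|^2-\tfrac\eta2\|a'-y^\star\|^2,\\
H_\lambda(v)-H_\lambda(v^\star)&\le\tfrac\eta4\|a'-y^\star\|^2-\tfrac\eta4\|q-y^\star\|^2,\\
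G_\lambda(u'')-G_\lambda(u^\star)&\le\tfrac\eta2\|q-y^\star\|^2-\tfrac\eta2\|q-\zeta_+\|^2-\tfrac{\eta+\mu}2\|\zeta_+-y^\star\|^2.
\end{aligned}
$$

Add these with weights $\frac12,1,\frac12$. Since $G_\lambda$ is convex and $q-\zeta_+=2r(x)$, we obtain (10).

Now consider one iteration of (9). Write $\lambda,u,v$ for $\lambda^{i-1},u^i,v^i$, and put $a:=a(u)$. The sharp call gives $H_\lambda(v)-H_\lambda(v^\star)\le s\langle a,Bv-y^\star\rangle$, and hence

$$
H_\lambda(v)-H_\lambda(v^\star)+\tfrac s2\|Bv-a\|^2\le\tfrac s2\big[\|Bv\|^2-\ell(a)\big]\le\tfrac s2\big[M^2-\ell(a)\big].
$$

By (6),

$$
G_\lambda(u)-G_\lambda(u^\star)\le\tfrac{s+\beta}2\big[\ell(a)-\ell(\zeta)-\|a-\zeta\|^2\big].
$$

Adding and dropping $-\frac s2\|a-\zeta\|^2$ proves (11) for one iteration. The general case follows from (4) and the concavity of $a\mapsto\ell(a)-\|a-\zeta\|^2$. ∎

Let $N+T\ge1$. We distinguish two cases for the parameters.

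*Case I: $D^2\ge 2NM^2/(2N+\sqrt T)$.* This includes $D=M$. Set

$$
\delta:=\frac M{2N+\sqrt T},\qquad\eta:=\frac\rho M,\qquad s:=\frac{\rho}{M\sqrt T}\quad(s:=0\text{ if }T=0).
$$

*Case II: $D^2<2NM^2/(2N+\sqrt T)$.* Set

$$
\delta:=\Big(\frac{4N^2}{D^2}+\frac T{M^2-D^2}\Big)^{-1/2},\qquad\eta:=\frac{2N\rho\delta}{D^2},\qquad s:=\frac{\rho\delta}{M^2-D^2}.
$$

> **Algorithm 1** (*Deterministic two-operator algorithm*)
>
> **Initialization:** Set $\lambda:=0$ and $\zeta:=0$.
>
> 1. Repeat $N$ times: perform (8), accept $x$ with weight $2\eta$, and set $\zeta:=\zeta_+$.
> 2. If $T\ge1$, run a Fenchel block of length $T$ with $\beta=0$, and accept $\hat x$ with weight $Ts$.
>
> **Output:** The weighted average $\bar x$ of the accepted points.

**Theorem 1.** *Under Assumption A.1, for all integers $N,T\ge0$ with $N+T\ge1$, we have $\mathcal R_{\rm det}(N,T)=\rho\delta$, and Algorithm 1 attains this value. Consequently, if $D=M$,*

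$$
\mathcal R_{\rm det}(N,T)=\frac{\rho M}{2N+\sqrt T}.\tag{12}
$$

*Proof. Upper bound.* In both cases, substitution gives

$$
\eta^2\ge Ts^2,\qquad\eta^2D^2+Ts^2(M^2-D^2)=\rho^2,\qquad S=2N\eta+Ts=\rho/\delta.
$$

Let $\zeta$ be the center after Step 1. By (10), the terms of Step 1 in the sum (5) telescope to at most $\frac12\eta^2\ell(\zeta)$. By (11), Step 2 contributes at most $\frac12Ts^2[M^2-\ell(\zeta)]$. Since $\ell\le D^2$,

$$
2S\,\mathcal E(\bar x)\le\rho^2+(\eta^2-Ts^2)\ell(\zeta)+Ts^2M^2\le2\rho^2.
$$

Thus $\mathcal E(\bar x)\le\rho\delta$.

*Lower bound.* Fix $d\in(0,D)$ and a deterministic method, which we may assume uses all its calls. We build an instance (7) with $p=2(N+T)+2$ by a resisting oracle, in the manner of [3, 10].

Set $z_0:=0$. On receiving the $k$th query $q_k$, choose unit vectors $e_k\in W$ and $b_k\in Z$ orthogonal to $q_1,\dots,q_k$ and to all earlier $e_i,b_i$. Put

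$$
(\omega_k,\xi_k):=\begin{cases}\big(\sqrt{M^2-d^2},\ 0\big)&\text{for a sharp call},\\[2pt] \big(\frac d{2\sqrt N},\ \frac d{2\sqrt N}\big)&\text{for a proximal call},\end{cases}
$$

$$
y_k:=z_{k-1}+\xi_kb_k+\omega_ke_k,\qquad z_k:=z_{k-1}+2\xi_kb_k.
$$

Answer the call for the set $\operatorname{conv}\{y_1,\dots,y_k\}$. For a sharp call, return the maximizing $y_i$ of least index.

When the method outputs $(u,v)$, choose a unit vector $b_*\in Z$ orthogonal to $v$, to all queries and to all $b_k$. Define

$$
y_*:=z_{N+T}+\sqrt{D^2-d^2}\,b_*,\qquad\mathcal Q:=\operatorname{conv}\{y_1,\dots,y_{N+T},y_*\},
$$

and regard $*$ as the last index. We have $\|z_k\|\le d$ for all $k$. Hence $\|y_k\|\le M$ for sharp calls, $\|y_k\|\le\|z_k\|\le d$ for proximal calls, and $y_*\in\mathcal U$. So the instance is admissible.

We check that all answers are correct for $\mathcal Q$. For $l>k$, the difference $y_l-y_k$ equals $\xi_kb_k-\omega_ke_k$ plus a combination of vectors $e_i,b_i$ with $i>k$. Thus $\langle q_k,y_l-y_k\rangle=0$, which settles the sharp calls. If call $k$ is proximal with answer $y=\sum_{i\le k}\alpha_iy_i$, then $\langle y,y_l-y_k\rangle=\alpha_k(\xi_k^2-\omega_k^2)=0$. Therefore

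$$
\langle q_k-y,\ y_l-y\rangle=\langle q_k-y,\ y_k-y\rangle\le0,
$$

and $y$ is also the projection of $q_k$ onto $\mathcal Q$.

If $v\notin\mathcal Q$, the error is infinite. Otherwise $\langle v,b_*\rangle=0$ forces $v$ to be a convex combination $\sum_k\alpha_ky_k$ with no weight on $y_*$. By the Cauchy–Schwarz inequality,

$$
\|v-u\|^2\ge\sum_k\alpha_k^2\omega_k^2\ge\Big(\sum_k\omega_k^{-2}\Big)^{-1}=\Big(\frac{4N^2}{d^2}+\frac T{M^2-d^2}\Big)^{-1}.
$$

The last expression increases until $d^2=2NM^2/(2N+\sqrt T)$ and decreases afterwards. Its supremum over $d\in(0,D)$ is therefore $\delta^2$. ∎

*Remark 2.* Let $N\ge1$. Without sharp calls the optimal error is $\rho D/(2N)$, and in general $\delta\ge D/(2N+\sqrt T)$. One sharp call per iteration, as in [13], can thus improve the optimal error by a factor of at most $1+1/(2\sqrt N)$. The bounds of [13] are also independent of the size of $\mathcal V$. Letting $M\to\infty$ shows that no finite number of sharp calls improves a deterministic guarantee that is independent of $M$.

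## 4 The randomized algorithm and its exchange rate

The resisting oracle above shapes each vertex after seeing which operator is called. A randomized method can deny it this information. Random oracle choices are known to help for finite sums [16], and ProxSkip [9] makes proximal calls at random times. Our argument is different: it compares a proximal call with a Fenchel block *that is not executed*.

Given $\lambda$, $\zeta$ and $w>0$, the *alternating step* computes $x=(u,v)$ by

$$
v\in\arg\min\ H_\lambda(v)+\tfrac w2\|Bv-\zeta\|^2,\qquad u\in\arg\min\ G_\lambda(u)+\tfrac w2\|a(u)-Bv\|^2.\tag{13}
$$

It uses one proximal call and has the following form of the five-point property [2].

**Lemma 3.** *For every $\hat x=(\hat u,\hat v)\in\mathcal U\times\mathcal V$, the step (13) satisfies*

$$
\mathcal L_w(x,\lambda)\le\mathcal L_w(\hat x,\lambda)+\frac w2\|a(\hat u)-\zeta\|^2.
$$

*Proof.* Put $y:=Bv$, $\hat y:=B\hat v$ and $\hat a:=a(\hat u)$. By (6) for $v$ and the minimality of $u$,

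$$
\mathcal L_w(x,\lambda)\le\mathcal L_0(\hat x,\lambda)+\tfrac w2\big[\|\hat y-\zeta\|^2+\|\hat a-y\|^2-\|y-\zeta\|^2-\|\hat y-y\|^2\big].
$$

The bracket equals $\|\hat y-\hat a\|^2+\|\hat a-\zeta\|^2-\|\zeta+\hat y-y-\hat a\|^2$. ∎

So one proximal call can replace a whole Fenchel block at a price proportional to $\|\hat a-\zeta\|^2$. The bound (11) contains this quantity with a negative sign. If replacements are rare, that term pays for them in expectation.

**The schedule.** Assume $N\ge1$ and $T\ge16N^2$. Set

$$
\chi:=\Big(\frac T{2N^2}\Big)^{1/3},\qquad J:=\lceil\chi\rceil,\qquad m:=\Big\lfloor\frac T{2NJ}\Big\rfloor,\qquad T':=T-NJm.
$$

Since $\chi\ge2$, we have $J\le\frac32\chi$ and $T/(2NJ)=N\chi^3/J\ge2$. Hence

$$
\tfrac49N\chi^2\le m\le N\chi^2,\qquad T'\ge T/2,\qquad m^2\le\chi T/2\le JT'.\tag{14}
$$

A *schedule* is a word in the letters $\mathsf F$ and $\mathsf P$, made of $N$ epochs. Each epoch ends at its $J$th letter $\mathsf F$. Under the reference law $\mathbb P_0$, the next letter is $\mathsf P$ with probability $\pi$. Here $\pi=1/(J+1)$ if the current epoch has no $\mathsf P$ yet, and $\pi=0$ otherwise.

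For each prefix of a schedule, define

$$
\kappa:=T'+m\,\mathbb E_0[\text{number of remaining letters}\mid\text{prefix}].
$$

Let $\kappa_{\mathsf F}$ and $\kappa_{\mathsf P}$ be its values after appending the indicated letter, and let $\kappa_0$ be its value at the empty prefix. An epoch contains $\mathsf P$ with probability $1-(J/(J+1))^J\ge\frac12$. Therefore

$$
\kappa=m+\pi\kappa_{\mathsf P}+(1-\pi)\kappa_{\mathsf F}\ \text{ at proper prefixes},\qquad\kappa_0\ge T+\frac{Nm}2.\tag{15}
$$

> **Algorithm 2** (*Randomized two-operator algorithm*)
>
> **Initialization:** Set $\lambda:=0$, $\zeta:=0$ and $s:=\rho/(M\sqrt{\kappa_0})$. Draw a schedule from the law with density $(T+m\cdot\#\mathsf P)/\kappa_0$ with respect to $\mathbb P_0$.
>
> 1. Process the letters in order, with $\pi$ and $\kappa_{\mathsf F}$ evaluated at the preceding prefix.
>    - For $\mathsf F$: run a Fenchel block of length $m$ with $\beta:=s(1-\pi)\kappa_{\mathsf F}/m$, accept $\hat x$ with weight $ms$, and set $\zeta:=a(\hat u)$.
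>    - For $\mathsf P$: perform (13) with $w:=ms$, accept $x$ with weight $ms$, and keep $\zeta$.
> 2. Run a Fenchel block of length $T'$ with $\beta=0$, and accept $\hat x$ with weight $T's$.
>
> **Output:** The weighted average $\bar x$ of the accepted points.

Every run uses exactly $T$ sharp calls and at most $N$ proximal calls.

**The hard set.** The lower bound needs a set fixed before the method runs. In this construction, $m$ and $K$ are arbitrary positive integers, and $\omega,\xi,\varepsilon>0$. Draw independent, uniformly random orthonormal frames $e_1,\dots,e_{Km}$ in $W$ and $b_1,\dots,b_{K+1}$ in $Z$. Put $j(i):=\lceil i/m\rceil$, $z_j:=2\xi(b_1+\dots+b_j)$ and

$$
C_i:=z_{j(i)}+\omega e_i+[-\xi,\xi]\,b_{j(i)}\quad(1\le i\le Km),\qquad C_{Km+1}:=\{z_{K+1}\}.
$$

With $\mathbb B$ the unit ball and $\varepsilon_i:=(Km+1-i)\varepsilon$, define

$$
\mathcal Q_t:=\operatorname{conv}\bigcup_{i\le t}(C_i+\varepsilon_i\mathbb B),\qquad\mathcal Q:=\mathcal Q_{Km+1}.\tag{16}
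$$

The segments form $K$ groups of $m$. A sharp call uncovers at most one new segment, and a proximal call cannot pass the first untouched group. This yields the next lemma, proved in Appendix A.

**Lemma 4.** *Let $D=M$. Suppose that*

$$
Km\ge T+N(2m-1),\qquad\omega^2+(4K+5)\xi^2<M^2,
$$

*and that $m\xi^2\ge\omega^2$ if $N\ge1$. Let $\sigma>0$. For all sufficiently small $\varepsilon$ and then all sufficiently large $p$, the set (16) defines an instance (7) with the following property. For a suitable selection rule and any $g$ independent of the frames, the output of every randomized method satisfies*

$$
v\notin\mathcal Q\quad\text{or}\quad\|r(x)\|\ge\frac\omega{\sqrt{Km}}-\sigma
$$

*with probability at least $1-\sigma$.*

**Theorem 2.** *Let Assumption A.1 hold with $D=M$. For $N\ge1$ and $T\ge0$, put $\Gamma:=(NT)^{2/3}+N^2$. Then*

$$
\frac{\rho M}{\sqrt{T+60\,\Gamma}}\ \le\ \mathcal R_{\rm ran}(N,T)\ \le\ \frac{\rho M}{\sqrt{T+\Gamma/9}}.\tag{17}
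$$

*With a single operator and $N,T\ge1$,*

$$
\mathcal R_{\rm ran}(0,T)=\frac{\rho M}{\sqrt T},\qquad\mathcal R_{\rm ran}(N,0)\ge\frac{\rho M}{2N+2}.\tag{18}
$$

*Consequently, $\mathcal R_{\rm ran}(N,T)<\mathcal R_{\rm det}(N,T)$ whenever $N\ge1$ and $T/N^2$ exceeds an absolute constant.*

*Proof. Upper bound.* If $T<16N^2$, then $(NT)^{2/3}\le2N\sqrt T$. So $(2N+\sqrt T)^2\ge T+\Gamma$, and Algorithm 1 suffices.

Let $T\ge16N^2$, and first analyze Algorithm 2 under $\mathbb P_0$. Fix an instance and a proper prefix. They determine the state $(\lambda,\zeta)$. They also determine the point $\hat x$ that the next Fenchel block would return, whether or not it is run. Put $\hat a:=a(\hat u)$ and $w:=ms$.

Let $\Delta$ be the next term of the sum in (5). Lemma 3, followed by (11), gives

$$
\begin{aligned}
\mathbb E_0[\Delta\mid\text{prefix}]&\le w\big[\mathcal L_w(\hat x,\lambda)-f^\star\big]+\frac{\pi w^2}2\|\hat a-\zeta\|^2\\
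&\le\frac{s^2}2\Big\{m\big[M^2-\ell(\zeta)\big]+(1-\pi)\kappa_{\mathsf F}\big[\ell(\hat a)-\ell(\zeta)\big]\\
&\qquad\qquad+\big[\pi m^2-(1-\pi)\kappa_{\mathsf F}\big]\|\hat a-\zeta\|^2\Big\}.
\end{aligned}
$$

The last coefficient is nonpositive, because $\pi/(1-\pi)\le1/J$ and $m^2\le JT'\le J\kappa_{\mathsf F}$.

Let $\kappa_+,\zeta_+$ be the values after the next letter. By (15),

$$
\mathbb E_0[\kappa_+\ell(\zeta_+)\mid\text{prefix}]=(\kappa-m)\ell(\zeta)+(1-\pi)\kappa_{\mathsf F}\big[\ell(\hat a)-\ell(\zeta)\big].
$$

Thus the potential $\Psi:=\frac12s^2\kappa\,[M^2-\ell(\zeta)]$ satisfies

$$
\mathbb E_0[\Delta+\Psi_+\mid\text{prefix}]\le\Psi.
$$

At the end of the schedule $\kappa=T'$, so by (11) the final block contributes at most $\Psi$. Initially $\Psi=\frac12s^2\kappa_0M^2=\frac12\rho^2$. Schedules have bounded length, so summing and using (5) gives $\mathbb E_0[S\,\mathcal E(\bar x)]\le\rho^2$.

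The total weight is $S=s(T+m\cdot\#\mathsf P)$. Hence the law actually used has density $S/(s\kappa_0)$, and

$$
\mathbb E\,\mathcal E(\bar x)=\frac{\mathbb E_0[S\,\mathcal E(\bar x)]}{s\kappa_0}\le\frac{\rho M}{\sqrt{\kappa_0}}.
$$

Finally, $\Gamma=2^{2/3}N^2\chi^2+N^2\le2N^2\chi^2$. By (14) and (15), $\kappa_0-T\ge\frac29N^2\chi^2\ge\Gamma/9$.

*Lower bound.* Apply Lemma 4 with $g=0$ and $\xi=\omega/\sqrt m$. Errors are nonnegative, and some realization of the frames is at least as hard as the average. Let $\sigma\to0$ and let $\omega$ approach its upper limit. This gives

$$
\mathcal R_{\rm ran}(N,T)\ge\frac{\rho M}{\sqrt{Km+4K^2+5K}}\quad\text{whenever }Km\ge T+N(2m-1).\tag{19}
$$

Put $\tau:=(NT)^{1/3}$, so that $\Gamma=\tau^2+N^2$. Choose $m:=\lfloor\tau^2/N\rfloor+1$ and $K:=\lceil T/m\rceil+2N$. Then $T/m\le\tau$ and $K\le\tau+3N$. It follows that

$$
Km\le T+3Nm\le T+3\Gamma,\qquad K^2\le10\,\Gamma,\qquad K\le3\Gamma.
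$$

Substitution into (19) proves the lower bound in (17).

*Remaining claims.* For $T=0$, take $m=1$ and $K=N$ in (19), and use $4N^2+6N\le(2N+2)^2$. For $N=0$, use Lemma 4 with $K=1$, $m=T$, $\xi\to0$ and $\omega\to M$; Theorem 1 gives the matching upper bound. Lastly, $\Gamma/9>4N\sqrt T+4N^2$ when $T/N^2$ is large enough, since $(NT)^{2/3}=N\sqrt T\,(T/N^2)^{1/6}$. ∎

*Remark 3.* By (18), an error $\rho M/\sqrt{T+X}$ is what $X$ further sharp calls would buy. So $N$ proximal calls are worth $X=4N\sqrt T+4N^2$ deterministically and $X=\Theta(\Gamma)$ with randomization. We have not optimized the constants in (17), and the resulting threshold on $T/N^2$ is large. The errors themselves differ by a factor less than $7$, since $T+60\Gamma\le41(2N+\sqrt T)^2$.

## 5 Application to strongly convex objectives

We now take $D=M$ and restrict the class to instances in which $g$ is $\mu_g$-strongly convex with $\|A\|^2/\mu_g\le L$, for a given $L>0$. Denote the resulting minimax errors by $\mathcal R^L_{\rm det}$ and $\mathcal R^L_{\rm ran}$.

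**Corollary 1.** *For $N\ge1$ and $T\ge0$, let*

$$
\Phi:=\min\Big\{\frac{\rho M}{2N+\sqrt T},\ \frac{L\rho^2}{2N(N+1)}\Big\}.
$$

*Then $\Phi/216\le\mathcal R^L_{\rm ran}(N,T)\le\mathcal R^L_{\rm det}(N,T)\le\Phi$. The lower bound already holds on instances with $\|\lambda^\star\|\le\rho/2$. Consequently, for fixed $L,M,\rho$, a guarantee of order $o(1/N^2)$ is possible if and only if $T/N^4\to\infty$.*

*Proof.* Algorithm 1 gives the first term of $\Phi$. For the second, start from $\lambda=\zeta=0$ and perform (8) with $\mu=1/L$, $\eta_k=k\mu$ and weight $2\eta_k$, for $k=1,\dots,N$. By (10), the $k$th term in (5) is at most

$$
\frac{\mu^2}2\Big[k(k-1)\|\zeta_{k-1}-y^\star\|^2-k(k+1)\|\zeta_k-y^\star\|^2\Big].
$$

The sum is nonpositive and $S=\mu N(N+1)$. Hence $\mathcal E(\bar x)\le L\rho^2/(2N(N+1))$.

For the lower bound, apply Lemma 4 with $g(u)=\|u\|^2/(2L)$ and

$$
\gamma:=\frac\Phi{108\rho},\quad K:=3N,\quad m:=\lfloor T/N\rfloor+1,\quad\omega:=\gamma\sqrt{Km},\quad\xi:=\gamma\sqrt K.
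$$

Its hypotheses hold because $Nm>T$, $m\xi^2=\omega^2$, and

$$
\omega^2+(4K+5)\xi^2\le\gamma^2(3T+54N^2)<M^2.
$$

Put $z:=z_{K+1}$ and $d:=\|z\|$, so that $\gamma^2\le d^2\le36N(N+1)\gamma^2$. Define

$$
\nu:=\frac zL+\frac{2d^2}{L\omega}\sum_ie_i,\qquad\text{so that}\qquad\|\nu\|\le\frac{3d^2}{L\gamma}\le\frac\rho2.
$$

Take $Km\varepsilon\le\gamma/3$. For $i\le Km$, all points of $C_i$ have nonnegative inner product with $z$. So every $v\in C_i+\varepsilon_i\mathbb B$ satisfies

$$
\langle\nu,v\rangle\ge\frac{2d^2}L-\frac\gamma3\|\nu\|\ge\frac{d^2}L=\langle\nu,z\rangle.
$$

Thus $z$ minimizes $H_{-\nu}$. It also minimizes $G_{-\nu}(u)=\|u\|^2/(2L)-\langle z,u\rangle/L$. Hence $\lambda^\star=-\nu$ is a multiplier. By (3) and Lemma 4 with $\sigma\to0$, we get $\mathcal R^L_{\rm ran}\ge\rho\gamma/2=\Phi/216$. ∎

## 6 Concluding remarks

In unrestricted dimension and with the other parameters fixed, the orders $1/N$ and $1/N^2$ stated in [13] cannot be improved with $\mathcal O(N)$ and $\mathcal O(N^3)$ sharp calls per iteration, respectively. Without strong convexity, the deterministic trade-off is known exactly for every pair of budgets. Random timing changes the exchange rate between the operators by a polynomial factor when $T/N^2$ is polynomially large.

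We have not determined the sharp constants in (17) or in Corollary 1. It also remains open whether (12) can be attained with cheaper $u$-steps, and how the trade-off changes in fixed dimension.

## A Appendix: The proof of Lemma 4

Every point of every $C_i$ has squared norm at most $\omega^2+(4K+5)\xi^2<M^2$. Thus $\mathcal Q\subset\mathcal V$ for small $\varepsilon$, and $z_{K+1}\in\mathcal Q\cap\mathcal U$.

Let $\varphi_i$ be the support function of $C_i$. It is $M$-Lipschitz, and for $i\le Km$,

$$
\varphi_i(q)=\langle q,z_{j(i)}\rangle+\omega\langle q,e_i\rangle+\xi|\langle q,b_{j(i)}\rangle|.
$$

The support function of $\mathcal Q_t$ is $\max_{i\le t}\psi_i$, where $\psi_i:=\varphi_i+\varepsilon_i\|\cdot\|$. Our selection rule takes the least $i$ maximizing $\psi_i(q)$, and returns the least-norm maximizer of $\langle q,\cdot\rangle$ on $C_i+\varepsilon_i\mathbb B$.

For $i<l$ we have $\varepsilon_i-\varepsilon_l\ge\varepsilon$, and therefore

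$$
\|\nu-\nu_0\|\le\frac{\varepsilon\|\nu\|}{2M}\ \text{ and }\ \varphi_l(\nu_0)\le\varphi_i(\nu_0)\quad\Longrightarrow\quad\psi_l(\nu)\le\psi_i(\nu).\tag{20}
$$

Call $e_i$ for $i>t$, and $b_l$ for $l>j(t)$, *hidden at level $t$*. The set $\mathcal Q_t$ does not depend on them. Put $\theta:=\varepsilon^2/(2M(M+\varepsilon))$. A vector $q$ is *$t$-blind* if its projection onto the span of the hidden vectors has norm at most $\theta\|q\|$. Write $q_0$ for $q$ minus that projection.

*Step 1: if $t<Km$, a $t$-blind sharp query has the same answer for $\mathcal Q$ and $\mathcal Q_{t+1}$.*

Let $l>t+1$. If $j(l)=j(t+1)$, then $\varphi_l(q_0)=\varphi_{t+1}(q_0)$. Otherwise,

$$
\varphi_l(q_0)=\langle q_0,z_{j(t+1)}\rangle\le\varphi_{t+1}(q_0).
$$

Since $\theta\le\varepsilon/(2M)$, (20) gives $\psi_l(q)\le\psi_{t+1}(q)$. So the least maximizing index is at most $t+1$.

*Step 2: if $j:=j(t)+1\le K$, a $t$-blind point $q$ has the same projection onto $\mathcal Q$ and $\mathcal Q_{jm}$.*

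This step is needed only when $N\ge1$. Let $y$ be the projection onto $\mathcal Q_{jm}$; we may assume $y\ne q$. There are convex weights $\alpha_i$ and points $c_i\in C_i$, for $i\le jm$, such that

$$
y\in\bar c+\bar\varepsilon\,\mathbb B\subset\mathcal Q_{jm},\qquad\bar c:=\sum_i\alpha_ic_i,\qquad\bar\varepsilon:=\sum_i\alpha_i\varepsilon_i\ge\varepsilon.
$$

Then $y$ is also the projection of $q$ onto this ball. Hence $q-y$ is a positive multiple of $\nu:=q-\bar c$, and $\|\nu\|\ge\varepsilon$. With $\nu_0:=q_0-\bar c$,

$$
\|\nu-\nu_0\|\le\theta\|q\|\le\theta(\|\nu\|+M)\le\frac{\varepsilon\|\nu\|}{2M}.
$$

Let $\alpha$ be the total weight of group $j$, and choose $i$ in this group with $\alpha_i\le\alpha/m$. Both $e_i$ and $b_j$ are hidden at level $t$. Thus $\langle\nu_0,e_i\rangle=-\omega\alpha_i$ and $\langle\nu_0,b_j\rangle\le-\alpha\xi$. For every $l>jm$,

$$
\varphi_i(\nu_0)\ge\langle\nu_0,z_j\rangle+\alpha\Big(\xi^2-\frac{\omega^2}m\Big)\ge\langle\nu_0,z_j\rangle=\varphi_l(\nu_0).
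$$

By (20), the support functions of $\mathcal Q$ and $\mathcal Q_{jm}$ agree at $\nu$. So $y$ maximizes $\langle q-y,\cdot\rangle$ on $\mathcal Q$, and it is the projection of $q$ onto $\mathcal Q$.

*Step 3: all queries are blind with high probability.*

Fix the method's random seed and run it against a simulated oracle with a counter $t$, initially $0$. A sharp call increases $t$ by one, and a proximal call replaces $t$ by $(j(t)+1)m$. The call is then answered for $\mathcal Q_t$. A proximal call adds at most $2m-1$, so the counter never exceeds $Km$.

Consider the event that the counter equals $t$ just before a given call. This event, and the query on it, depend only on the vectors not hidden at level $t$. Conditionally on those vectors, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $p-Km$. By Markov's inequality, the query fails to be blind at the current level with probability at most

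$$
\frac{Km+K+1}{\theta^2(p-Km)}.
$$

The same bound applies to the output $v$. By a union bound, for large $p$ all queries and $v$ are blind with probability at least $1-\sigma$. On this event, Steps 1 and 2 show by induction that the simulated run is the true run.

*Step 4: the output.*

Suppose that $v$ is blind and $v\in\mathcal Q$. Write $v=\sum_i\alpha_ic_i+o$, with convex weights $\alpha_i$, points $c_i\in C_i$, and $\|o\|\le Km\varepsilon$. The vector $b_{K+1}$ is hidden at every level $t\le Km$, so

$$
2\xi\,\alpha_{Km+1}\le\theta M+Km\varepsilon.
$$

Taking the $W$-component and using the Cauchy–Schwarz inequality gives

$$
\|r(x)\|\ge(1-\alpha_{Km+1})\frac\omega{\sqrt{Km}}-Km\varepsilon.
$$

For sufficiently small $\varepsilon$, independently of $p$ and of the method, this is at least $\omega/\sqrt{Km}-\sigma$. ∎
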